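\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\amp}{\mathsf{A}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the High-SNR Capacity Region of Optical Intensity Broadcast Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Li, and Wang characterized the capacity region at high signal-to-noise ratio (SNR) of the $K$-user optical intensity broadcast channel with Gaussian noise and private messages, under a peak-intensity constraint, an average-intensity constraint, or both. This paper gives a short proof that treats the three constraints and every $K$ at once. The transmitter places one maximum-entropy layer, decoded by all users, on top of nearly Gaussian private layers whose total power does not grow with the SNR. No decomposition of random variables is needed. Combined with Bergmans' converse, this shows that for each fixed $K$, as the SNR of the weakest user grows, the Hausdorff distance vanishes between the capacity region and that of a Gaussian broadcast channel whose power is the largest entropy power the constraints allow.
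\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, capacity region, entropy power, intensity modulation, superposition coding.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} optical wireless communication with intensity modulation and direct detection, the transmitted signal is a light intensity. It cannot be negative, and hardware and eye safety limit its peak, its average, or both. Gaussian inputs are therefore not admissible, and much of the theory concerns bounds that become tight at high signal-to-noise ratio (SNR). For one user, the authors in \cite{LMW} obtained such bounds by pairing maximum-entropy inputs with a duality argument. For multiple access channels, high-SNR results were given in \cite{ZZ,LCZ}.

For the optical intensity broadcast channel (OI-BC), the authors in \cite{CRA} used superposition coding (SC) with truncated Gaussian layers and adapted Bergmans' converse \cite{B74}, which left a constant gap at high SNR. Evenly spaced discrete inputs were studied in \cite{ZC}. The closest work is that of Yang, Li, and Wang \cite{YLW}, who identified the asymptotic capacity region for all three constraints. Their proof writes a uniform, exponential, or truncated exponential input as an exact sum of independent layers, using the decompositions in \cite{LCZ}, and invokes a separate single-user capacity bound in each case. Under a peak constraint the layers are indexed by integers, so the remaining rates are reached through an analysis of a convex hull and of the boundary of the outer bound.

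In this paper, we prove the asymptotic theorems of \cite{YLW}, for two users and for $K$ users, by one argument. It rests on the following observation. Signal power far above every noise level is worth almost the same rate to every user. All of that power can therefore go into a single common layer, whose rate is then shared out as needed. What remains has bounded power. It can be sent with nearly Gaussian layers, which at high SNR use a negligible part of the intensity budget. This removes the decompositions, the case distinctions, and the convex hull analysis. Beyond basic facts on entropy, we use only the entropy power inequality (EPI), Fano's inequality, and the point-to-point random coding theorem. The convergence obtained is uniform over the whole region, including rate tuples for which some layers stay comparable to the noise.

The ingredients are classical. SC is due to Cover \cite{C72} and Bergmans \cite{B73}, and truncated Gaussian layers appear in \cite{CRA}. Splitting messages into common and private parts, with the private power tied to the noise level, is familiar from interference channels \cite{ETW}. Writing a rate as an integral over power levels follows \cite{Tse}. The outer bound is Bergmans' argument \cite{B74}, also used in \cite{CRA,YLW}, together with a stripped-down form of the duality bound in \cite{LMW}. Our contribution is the inner bound, which cuts the power allocation at a fixed level, and the short proof that results.

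Sec.~\ref{sec:model} sets up the model, Sec.~\ref{sec:region} proves the bounds and the asymptotic capacity region, and Sec.~\ref{sec:conclusion} concludes. The Appendix recalls the standard SC argument.

\textbf{Notation:} Logarithms are natural, $[K]=\{1,\ldots,K\}$, and $x^+=\max\{x,0\}$. For a rate tuple $\bm R$, the tuple $(\bm R-\eps)^+$ has entries $(R_k-\eps)^+$. We write $\hh$ for differential entropy and $\II$ for mutual information. The conditional entropy power of a random vector $V^n$ is $\NN(V^n|T)=\frac{1}{2\pi e}e^{2\hh(V^n|T)/n}$, and $\NN(V^n)$ is its unconditional version.

\section{Channel Model}\label{sec:model}
User $k$ of a $K$-user OI-BC observes
\begin{equation}
Y_k=X+Z_k,\qquad Z_k\sim\mathcal N(0,\sigma_k^2),\qquad k\in[K],
\end{equation}
where $0<\sigma_1\le\cdots\le\sigma_K$ and the noise is independent of the input and across time. The input is non-negative and obeys one or both of the constraints
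\begin{align}
X&\le\amp, \label{eq:peak}\\
\Ex[X]&\le\EE. \label{eq:ave}
\end{align}
When both are imposed, we put $\alpha=\EE/\amp$.

A code of length $n$ maps independent uniform messages $M_1,\ldots,M_K$ to a word $X^n$, and user $k$ must recover $M_k$. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability. Constraint \eqref{eq:peak} applies to every symbol. Constraint \eqref{eq:ave} may be imposed on the time average of each codeword, or only on its mean over the messages. Our inner bound meets the first requirement, and our outer bound assumes only the second.

We compare $\mathcal C$ with the Gaussian broadcast region. For $u,v\ge0$, let
\begin{equation}\label{eq:g}
g_k(u,v)=\frac12\log\frac{v+\sigma_k^2}{u+\sigma_k^2}=\int_u^v\frac{dt}{2(t+\sigma_k^2)} .
\end{equation}
Let $\mathcal G(Q)$ be the set of non-negative tuples $\bm R$ such that
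\begin{equation}\label{eq:G}
R_k\le g_k(P_{k-1},P_k),\ k\in[K],\qquad\text{for some } 0=P_0\le P_1\le\cdots\le P_K=Q .
\end{equation}
Both $\mathcal C$ and $\mathcal G(Q)$ are closed, and a tuple stays in either set when its entries are lowered to smaller non-negative values.

\section{Capacity Region Characterization of $K$-User OI-BCs}\label{sec:region}

\subsection{Preliminary}
Let $\mathcal X=[0,\amp]$ if \eqref{eq:peak} is imposed, and $\mathcal X=[0,\infty)$ otherwise. Let $S$ have density $e^{-\lambda s}/c$ on $\mathcal X$, and put $\PP=\NN(S)$. The parameters are those of the maximum-entropy input:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Constraint & $\lambda$ & $c$ & $2\pi e\PP$\\ \hline
Peak only, or both with $\alpha\ge\frac12$ & $0$ & $\amp$ & $\amp^2$\\
Average only & $1/\EE$ & $\EE$ & $e^2\EE^2$\\
Both, with $\alpha<\frac12$ & $\mu/\amp$ & $\amp(1-e^{-\mu})/\mu$ & $c^2\exp\bigl(2-\frac{2\mu}{e^{\mu}-1}\bigr)$
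\end{tabular}
\end{center}
Here $\mu>0$ solves $\frac1\mu-\frac1{e^\mu-1}=\alpha$. In every case $S$ satisfies the imposed constraints, and $\Ex[S]=\EE$ whenever $\lambda>0$. Moreover,
\begin{equation}\label{eq:S}
\hh(S)=\log c+\lambda\Ex[S],\qquad \lambda c\le1,\qquad \Ex[S]\ge c/2,\qquad 2\pi e\PP\ge c^2,
\end{equation}
where the last two hold because $S\ge0$ has density at most $1/c$. By high SNR we mean $c/\sigma_K\to\infty$. For fixed $\alpha$, or under a single constraint, $c$ is a constant multiple of $\amp$ or $\EE$, so this is the regime of \cite{YLW}.

We recall two textbook results. Neither is specific to intensity constraints.

\begin{lemma}[EPI {\cite[Ch.~2]{EK}}]\label{lem:epi}
Let $V^n$ and $Z^n$ have densities and finite entropies, and let $Z^n$ be independent of $(V^n,T)$, where $T$ takes finitely many values and may be constant. Then $\NN(V^n+Z^n|T)\ge\NN(V^n|T)+\NN(Z^n)$.
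\end{lemma}

\begin{lemma}[SC \cite{C72,B73}]\label{lem:sc}
Let $X_1,\ldots,X_{K+1}$ be independent non-negative random variables of finite variance. Suppose that their sum satisfies the imposed constraints, with strict inequality in \eqref{eq:ave}. Put $Z_{K+1}=Z_K$ and
\begin{equation}
r_j=\II(X_j;X_1+\cdots+X_j+Z_j),\qquad j\in[K+1].
\end{equation}
If $a_1,\ldots,a_K\ge0$ and $\sum_k a_k\le r_{K+1}$, then $(r_1+a_1,\ldots,r_K+a_K)\in\mathcal C$.
\end{lemma}

In words, layer $K+1$ is decoded by every user, so its rate may be divided among them at will. A proof is included in the Appendix.

\subsection{Bounds on Capacity Region}

\begin{theorem}[\textbf{Inner Bound}]\label{thm:inner}
For every $K$ and $\eps>0$ there is a number $\gamma(K,\eps)$ with the following property. Under any of the three constraints, if $c/\sigma_K\ge\gamma(K,\eps)$, then $(\bm R-3\eps)^+\in\mathcal C$ for all $\bm R\in\mathcal G(\PP)$.
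\end{theorem}

\begin{proof}
A standard Gaussian conditioned on a growing symmetric interval has variance and entropy power tending to $1$. Shifting and rescaling it, we obtain a random variable $W$ with
\begin{equation}
0\le W\le b,\qquad \operatorname{Var}(W)=1,\qquad \NN(W)\ge e^{-2\eps},
\end{equation}
where $b$ depends only on $\eps$. Put $p=\sigma_K^2/\eps$. By \eqref{eq:S}, once $c/\sigma_K$ exceeds a threshold depending only on $K$ and $\eps$, we have
\begin{equation}\label{eq:room}
\PP\ge p\qquad\text{and}\qquad Kb\sqrt p<(1-e^{-\eps})\Ex[S].
\end{equation}

Let $\bm R\in\mathcal G(\PP)$, with levels $P_0,\ldots,P_K$ as in \eqref{eq:G}. Cut the levels at $p$ by setting $p_k=\min\{P_k,p\}$, and take the layers
\begin{equation}
X_k=\sqrt{p_k-p_{k-1}}\,W_k,\quad k\in[K],\qquad X_{K+1}=e^{-\eps}S,
\end{equation}
where the $W_k$ are copies of $W$, independent of each other and of $S$. By \eqref{eq:room}, the sum of the layers is less than $e^{-\eps}S+(1-e^{-\eps})\Ex[S]$. It therefore meets the conditions of Lemma~\ref{lem:sc}.

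Write $r_j=\hh(X_1+\cdots+X_j+Z_j)-\hh(X_1+\cdots+X_{j-1}+Z_j)$. Bound the first entropy from below by the EPI, omitting layers that are zero, and the second from above by that of a Gaussian with the same variance. Since $p_K=p$ and $\sigma_K^2=\eps p$, this gives
\begin{align}
r_k&\ge\frac12\log\frac{e^{-2\eps}p_k+\sigma_k^2}{p_{k-1}+\sigma_k^2}\ge g_k(p_{k-1},p_k)-\eps,\qquad k\in[K], \label{eq:private}\\
r_{K+1}&\ge\frac12\log\frac{e^{-2\eps}\PP}{p+\sigma_K^2}\ge\frac12\log\frac{\PP}{p}-2\eps. \label{eq:common}
\end{align}

It remains to see that the common layer makes up for the cut. Let $s_k$ be the integral of $1/(2t)$ over $[P_{k-1},P_k]\cap[p,\PP]$. Splitting the integral in \eqref{eq:g} at $t=p$, we get
\begin{equation}\label{eq:split}
R_k\le g_k(p_{k-1},p_k)+s_k,\qquad\text{while}\qquad \sum_{k=1}^K s_k=\frac12\log\frac{\PP}{p}.
\end{equation}
Give user $k$ the share $a_k=(s_k-2\eps)^+$. Then $\sum_k a_k\le(\sum_k s_k-2\eps)^+\le r_{K+1}$ by \eqref{eq:common}, and $r_k+a_k\ge(R_k-3\eps)^+$ by \eqref{eq:private} and \eqref{eq:split}. Lemma~\ref{lem:sc} finishes the proof.
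\end{proof}

\begin{theorem}[\textbf{Outer Bound}]\label{thm:outer}
Let $\delta=3\sqrt{\sigma_K/c}+\sigma_K/c$. Under any of the three constraints, $(\bm R-\delta)^+\in\mathcal G(\PP)$ for all $\bm R\in\mathcal C$.
\end{theorem}

\begin{proof}
Fix a code of length $n$. We first bound the output entropy of user $K$. Let $d(y)$ be the distance from $y$ to $\mathcal X$, and put
\begin{equation}
q(y)=e^{-\lambda y-(\lambda+\tau)d(y)},\qquad \tau=1/\sqrt{c\sigma_K}.
\end{equation}
On $\mathcal X$ we have $q(y)=e^{-\lambda y}$. Elsewhere $q(y)\le e^{-\tau d(y)}$, because $-y\le d(y)$. Hence $\int q\le c+2/\tau$. For any input symbol $X$ of the code, $\Ex[d(Y_K)]\le\Ex|Z_K|\le\sigma_K$, so non-negativity of relative entropy gives
\begin{equation}
\hh(Y_K)\le\log\int q-\Ex[\log q(Y_K)]\le\log(c+2/\tau)+\lambda\Ex[X]+(\lambda+\tau)\sigma_K .
\end{equation}
The time average of $\lambda\Ex[X]$ is at most $\lambda\Ex[S]$. By subadditivity of entropy and \eqref{eq:S},
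\begin{equation}\label{eq:out}
\frac1n\hh(Y_K^n)\le\hh(S)+\frac{2}{\tau c}+\frac{\sigma_K}{c}+\tau\sigma_K=\hh(S)+\delta .
\end{equation}

We now follow Bergmans \cite{B74}. Let $T_k=(M_{k+1},\ldots,M_K)$, with $T_K$ empty. Define $P_0=0$ and $P_k=\NN(Y_k^n|T_k)-\sigma_k^2$ for $k\in[K]$. Then
\begin{equation}\label{eq:berg}
\NN(Y_k^n|T_{k-1})\ge P_{k-1}+\sigma_k^2,\qquad k\in[K].
\end{equation}
For $k=1$ this is an equality, since $T_0$ determines $X^n$. For $k\ge2$, given the messages, $Y_k^n$ is distributed as $Y_{k-1}^n$ plus independent Gaussian noise of variance $\sigma_k^2-\sigma_{k-1}^2$ per symbol. So \eqref{eq:berg} follows from Lemma~\ref{lem:epi}, and is trivial if that variance is zero. Consequently,
\begin{equation}\label{eq:rates}
0\le\frac1n\II(M_k;Y_k^n|T_k)=\frac12\log\frac{\NN(Y_k^n|T_k)}{\NN(Y_k^n|T_{k-1})}\le g_k(P_{k-1},P_k).
\end{equation}
In particular $P_{k-1}\le P_k$, and $P_K\le e^{2\delta}\PP$ by \eqref{eq:out}. Raising $P_K$ to $e^{2\delta}\PP$ shows that the tuple of normalized mutual informations in \eqref{eq:rates} lies in $\mathcal G(e^{2\delta}\PP)$. For a sequence of codes achieving $\bm R$, Fano's inequality gives $R_k\le\frac1n\II(M_k;Y_k^n|T_k)+o(1)$. Hence $\mathcal C\subseteq\mathcal G(e^{2\delta}\PP)$. Finally, multiplying all levels in \eqref{eq:G} by $e^{-2\delta}$ lowers each $g_k$ by at most $\delta$.
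\end{proof}

The two bounds give the asymptotic capacity region. We state it in the parametrization of \cite{YLW}. Put $\varphi(0)=0$ and, for $\rho\in(0,1]$,
\begin{equation}
\varphi(\rho)=
\begin{cases}
\rho^2\amp^2, & \text{peak only, or both with }\alpha\ge\frac12,\\
e^2\rho^2\EE^2, & \text{average only},\\
\exp\Bigl(2-\frac{2\rho\mu}{e^{\rho\mu}-1}\Bigr)\Bigl(\frac{1-e^{-\rho\mu}}{\mu}\Bigr)^2\amp^2, & \text{both, with }\alpha<\frac12 .
\end{cases}
\end{equation}

\begin{theorem}[\textbf{Asymptotic Capacity Region}]\label{thm:main}
Fix $K$ and any of the three constraints. As $c/\sigma_K\to\infty$, the Hausdorff distance tends to zero between $\mathcal C$ and the set of non-negative tuples satisfying
\begin{equation}\label{eq:main}
R_k\le\frac12\log\frac{\varphi(\rho_k)+2\pi e\sigma_k^2}{\varphi(\rho_{k-1})+2\pi e\sigma_k^2},\qquad k\in[K],
\end{equation}
for some $0=\rho_0\le\rho_1\le\cdots\le\rho_K=1$. The convergence is uniform in $\alpha$ and in $\sigma_1,\ldots,\sigma_{K-1}$.
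\end{theorem}

\begin{proof}
In each case $\varphi$ is a continuous increasing bijection from $[0,1]$ onto $[0,2\pi e\PP]$. In the third case this holds because $x/(e^x-1)$ decreases and $1-e^{-x}$ increases for $x>0$. The substitution $P_k=\varphi(\rho_k)/(2\pi e)$ thus shows that the set in the theorem is $\mathcal G(\PP)$. By Theorems~\ref{thm:inner} and~\ref{thm:outer}, its Hausdorff distance from $\mathcal C$ in the maximum norm is at most $\max\{3\eps,\delta\}$ whenever $c/\sigma_K\ge\gamma(K,\eps)$. Here $\eps>0$ is arbitrary, and $\delta\to0$ as $c/\sigma_K\to\infty$.
\end{proof}

The three cases of Theorem~\ref{thm:main} are \cite[Theorems~11, 14, and~16]{YLW}, where $\amp$ in Theorem~14 is to be read as $\EE$. Setting $K=2$ gives \cite[Theorems~3, 6, and~8]{YLW}.

\section{Concluding Remarks}\label{sec:conclusion}
At high SNR, an OI-BC with a fixed number of users has asymptotically the capacity region of a Gaussian broadcast channel with power $\PP$, whichever of the three constraints is imposed. The proof separates two roles of the input. Its shape at the scale of the constraints determines $\PP$ and is supplied by one common layer. Its structure at the scale of the noise determines the trade-off between users and is supplied by nearly Gaussian layers of bounded power. The argument is aimed at the limit, and it does not replace the numerical bounds of \cite{CRA,YLW} at moderate SNR.

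\appendices
\section{Proof of Lemma~\ref{lem:sc}}
For each $j\in[K+1]$, independently draw a codebook with i.i.d.\ symbols distributed as $X_j$ and with rate slightly below $r_j$. Use a single codeword if $r_j=0$. The transmitter sends the sum of the selected codewords. User $k$ decodes layers $K+1,K,\ldots,k$ in this order, subtracting each in turn.

Suppose that the layers above $j\ge k$ have been removed correctly. Averaged over their codebooks, the layers below $j$ are i.i.d.\ noise independent of layer $j$. That layer thus passes through a memoryless point-to-point channel with mutual information $\II(X_j;X_1+\cdots+X_j+Z_k)\ge r_j$, because $Z_k$ has no larger variance than $Z_j$. By the random coding theorem \cite[Ch.~3]{EK} and a union bound, the probability that any of these finitely many steps fails tends to zero.

If \eqref{eq:peak} is imposed, every transmitted word satisfies it. If \eqref{eq:ave} is imposed, the strict inequality and the law of large numbers show that the transmitted word violates it with vanishing probability. In that event the all-zero word is sent instead. Some deterministic sequence of codes therefore satisfies the constraints and has vanishing error probability.

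User $k$ recovers layers $k$ and $K+1$. Let layer $k$ carry one part of $M_k$, and let layer $K+1$ carry the remaining parts of all $K$ messages, at rates approaching $a_1,\ldots,a_K$. Since $\mathcal C$ is closed, the lemma follows. \hfill$\square$

\end{document}
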